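\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ov}{\overline}
\newcommand{\m}{\mathfrak{m}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\cp}{cap}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\numberwithin{equation}{section}

\title{On the rational approximation of Markov functions with bounded random recurrence coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the continued fraction associated with the recurrence $P_{n+1}(z)=zP_{n}(z)-a_{n}P_{n-1}(z)$, where the $a_{n}$ are positive, bounded, non-constant i.i.d.\ random variables with $\mathbb{E}|\log a_{1}|<\infty$. We prove that almost surely, on every compact set $K$ of positive capacity disjoint from the spectrum, the error $\rho_{n}$ of best uniform rational approximation of degree $n$ satisfies $\rho_{n}^{1/n}\to e^{-2w_{K}}$. Here $w_{K}$ is the minimum, over probability measures $\lambda$ on the spectrum, of the Green energy of $\lambda$ plus $\int\gamma\,(d\lambda/d\sigma)^{2}d\sigma$, where $\sigma$ is the limiting zero distribution of $P_{n}$ and $\gamma$ is the Lyapunov exponent. This rate is strictly faster than the one given by Gonchar's condenser capacity formula, and the minimizer is the limit distribution of the poles. We also find the exact rate of convergence in measure of multipoint Pad\'e approximants whose nodes stay away from the spectrum and have a limit distribution. Both rate formulas are proved deterministically. They hold for every compactly supported measure on the line whose orthogonal polynomials have $n$th root asymptotics, provided that either $\gamma$ vanishes only on a polar set, or $K$ is symmetric about the real axis (respectively, the nodes come in conjugate pairs).
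\end{abstract}

\section{Introduction}

Let $(a_{n})_{n\geq 1}$ be independent positive random variables with a common distribution $\mu$, and suppose that
\begin{equation}\label{hyp:mu}
\mu\ \text{has bounded support},\qquad \mu\ \text{is not a point mass},\qquad \int|\log x|\,d\mu(x)<\infty.
\end{equation}
The polynomials defined by $P_{0}=1$, $P_{1}=z$ and
\begin{equation}\label{eq:rec}
zP_{n}(z)=P_{n+1}(z)+a_{n}P_{n-1}(z),\qquad n\geq 1,
\end{equation}
are orthogonal with respect to a random probability measure $\tau$, whose support $S$ is the spectrum of the corresponding Jacobi matrix. The Markov function of $\tau$ is
\[
f(z)=\int\frac{d\tau(x)}{z-x}=\cfrac{1}{z-\cfrac{a_{1}}{z-\cfrac{a_{2}}{z-\cdots}}}.
\]

Two discrete measures live on the zeros of $P_{n}$: the normalized counting measure $\sigma_{n}$, and the measure $\tau_{n}$ whose masses are the Christoffel numbers. Almost surely, $\tau_{n}$ converges to $\tau$ and $\sigma_{n}$ converges to a non-random measure $\sigma$. L\'opez-Garc\'ia and Prokhorov \cite{LP} found combinatorial formulas that connect the moments of $\mu$, $\sigma$ and $\mathbb{E}\tau$. Our subject is the relation between $\sigma$ and $\tau$ before any average is taken, as seen by rational approximation.

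The Markov function of $\tau_{n}$ is the $n$th Pad\'e approximant of $f$. Off the real line its error is $e^{-2n\gamma(z)+o(n)}$, where
\begin{equation}\label{eq:thouless}
\gamma(z)=\int\log|z-x|\,d\sigma(x)-\frac12\int\log x\,d\mu(x)
\end{equation}
is the Lyapunov exponent. We ask whether $\sigma$ and $\gamma$ also decide how well $f$ can be approximated by \emph{arbitrary} rational functions. For a compact set $K\subset\ov{\C}\setminus S$ of positive capacity, put
\[
\rho_{n}(f,K):=\inf_{r}\,\max_{z\in K}|f(z)-r(z)|,
\]
where $r$ runs over the rational functions of degree at most $n$ with complex coefficients. Let $g_{K}$ be the Green function of $\ov{\C}\setminus K$. Our main result says that under \eqref{hyp:mu}, almost surely and for all such $K$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\rho_{n}(f,K)^{1/n}=e^{-2w_{K}},\qquad
w_{K}=\min_{\lambda}\left\{\iint g_{K}\,d\lambda\,d\lambda+\int\gamma\Big(\frac{d\lambda}{d\sigma}\Big)^{2}d\sigma\right\},
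\end{equation}
where $\lambda$ runs over the probability measures that are absolutely continuous with respect to $\sigma$. The minimizer is the limit distribution of the poles of every sequence of approximants that attains this rate.

The second term in \eqref{eq:main} has a heuristic explanation, which the proofs do not use. An eigenvalue near $x$ whose eigenvector is localized at the site $j$ has $\tau$-mass about $e^{-2j\gamma(x)}$. To find $n\,d\lambda(x)$ eigenvalues near $x$ one has to go out to the site $n\,d\lambda/d\sigma$. The product of all the masses collected in this way is about $\exp(-n^{2}\int\gamma\,(d\lambda/d\sigma)^{2}d\sigma)$.

We obtain \eqref{eq:main} from a deterministic theorem on compactly supported measures whose orthogonal polynomials have $n$th root asymptotics, see \eqref{hyp:root}. For such a measure the theorem covers all sets $K$ as above that are symmetric about the real axis. If $\gamma$ vanishes only on a set of capacity zero, as happens under \eqref{hyp:mu}, no symmetry is needed. Unbounded coefficients, which are allowed in \cite{LP}, are not treated here.

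Let us place this among earlier results. Write $1/\cp(K,S)$ for the minimal Green energy of a probability measure on $S$. When $S$ and $K$ are real intervals and $\tau'>0$ a.e.\ on $S$, Gonchar \cite{Gon} proved that
\begin{equation}\label{eq:gonchar}
\lim_{n\to\infty}\rho_{n}(f,K)^{1/n}=e^{-2/\cp(K,S)}.
\end{equation}
The corresponding theory of multipoint Pad\'e approximants is due to Gonchar and L\'opez Lagomasino \cite{GL}; see \cite{Rak} for a survey. Stahl and Totik \cite[Chapter 6]{StT} extended \eqref{eq:gonchar} to regular measures and symmetric sets, and gave bounds for general measures. For arbitrary analytic functions, the right-hand side of \eqref{eq:gonchar} is an upper bound for the lower limit (Parfenov \cite{Par}, Prokhorov \cite{Pro}). For functions that continue analytically outside a polar set, the exact rate was found by Gonchar and Rakhmanov \cite{GR}, building on work of Stahl, and the poles of optimal approximants were studied by Baratchart, Stahl and Yattselev \cite{BSY}. Spectral measures of random Jacobi matrices are not regular (see \cite{Sim}), and we know of no earlier result that gives the limit, or its existence, for them. For a regular measure on a non-polar set, $\gamma$ vanishes quasi-everywhere on $S$, and our theorem reduces to \eqref{eq:gonchar}.

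Several of our tools have precedents. Green energies with an added weighted $L^{2}$ term were studied by Kuijlaars and Tovbis \cite{KT} in the theory of soliton gases. Counting the zeros of the difference of two approximants is a classical way of proving lower bounds. Limits of $\frac1n\log|f-r_{n}|$ are analyzed by fine potential theory in \cite{BSY}. Proposition~\ref{prop:extension}, which is what removes the symmetry assumption, is in the spirit of Gonchar's continuation of functions through rapid rational approximation \cite{Gon68}.

Section~\ref{sec:equil} fixes the deterministic hypotheses and introduces two equilibrium problems. In Section~\ref{sec:pairs} we attach a pair of subharmonic functions to any sequence of approximants and compare two such pairs. Comparison with the Pad\'e approximants gives the asymptotics of multipoint Pad\'e approximants in Section~\ref{sec:multi}. Comparison with the latter gives the theorem on best approximation in Section~\ref{sec:best}. We return to the random recurrence in Section~\ref{sec:random}. The potential theory that we need is collected in the Appendix.

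\section{Root asymptotics and associated equilibrium problems}\label{sec:equil}

\subsection{Hypotheses and Pad\'e approximants}

Until Section~\ref{sec:random} nothing is random. We let $\tau$ be any probability measure on $\R$ with compact infinite support $S$. We denote by $f$ its Markov function, by $P_{n}$ its monic orthogonal polynomials, and by $\|P_{n}\|$ their norms in $L^{2}(\tau)$. Our standing hypothesis is that $\tau$ has \emph{root asymptotics}:
\begin{equation}\label{hyp:root}
\sigma_{n}\to\sigma\quad\text{weakly},\qquad \frac1n\log\|P_{n}\|\to-\ell\in\R.
\end{equation}
A gap of $S$ contains at most one zero of $P_{n}$, so $\supp\sigma\subset S$. We write
\[
U^{\lambda}(z):=\int\log\frac{1}{|z-x|}\,d\lambda(x),\qquad I(\lambda,\eta):=\int U^{\lambda}\,d\eta,
\]
and $\m[s]:=\frac{1}{2\pi}\Delta s$ for the Riesz measure of a subharmonic function $s$. We define
\[
\gamma:=\ell-U^{\sigma},\qquad Z:=\{z\in\C:\gamma(z)=0\}.
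\]

A set is polar if it has capacity zero. The abbreviation q.e.\ means outside a polar set, and a.e.\ refers to area unless a measure is named. The set $\C\setminus S$ is connected, and $S$ has zero area. Therefore an identity or inequality between two subharmonic functions in $\C$ holds everywhere as soon as it holds off $S$. We will use this repeatedly.

\begin{lemma}\label{lem:pade}
Let $f_{n}$ be the Markov function of $\tau_{n}$. Then $\frac{1}{2n}\log|f-f_{n}|\to-\gamma$ locally uniformly in $\C\setminus\R$. Moreover, $\gamma\geq0$ in $\C$ and $Z\subset S$. In particular, $\gamma$ is locally bounded and $\sigma$ has finite energy.
\end{lemma}
\begin{proof}
By orthogonality,
\[
f(z)-f_{n}(z)=\frac{1}{P_{n}(z)^{2}}\int\frac{P_{n}(x)^{2}}{z-x}\,d\tau(x).
\]
On a compact subset of $\C\setminus\R$, the Markov functions of all probability measures on the convex hull of $S$ are bounded in modulus between two positive constants. Together with \eqref{hyp:root}, this gives the limit. It also shows that $f-f_{n}$ is bounded on such a set, so $\gamma\geq0$ off $\R$. Upper semicontinuity extends this to $\C$. Since $\gamma$ is harmonic and non-constant in $\C\setminus S$, it is positive there.
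\end{proof}

\subsection{Two equilibrium problems}

Let $\M$ be the set of probability measures $\lambda$ on $S$ of finite energy such that $\gamma\,d\lambda=\gamma\lambda'\,d\sigma$ for some $\lambda'\in L^{2}(\gamma\,d\sigma)$. Thus $\lambda'$ is the density of $\lambda$ on $\{\gamma>0\}$, and no absolute continuity is required on $Z$. The set $\M$ is convex and contains $\sigma$. For $\lambda,\eta\in\M$ we put
\[
R(\lambda,\eta):=\int\gamma\,\lambda'\eta'\,d\sigma.
\]
We will minimize the quadratic form
\begin{equation}\label{def:Q}
Q(\lambda,\eta):=\iint k(x,y)\,d\lambda(x)\,d\eta(y)+R(\lambda,\eta)
\end{equation}
for two kinds of kernels $k$.

For the first, let $\beta$ be a probability measure with compact support in $\ov{\C}\setminus S$, and let
\[
V^{\beta}(z):=\int\log\frac{|z-\zeta|}{\sqrt{1+|\zeta|^{2}}}\,d\beta(\zeta),
\]
where the integrand is $0$ for $\zeta=\infty$. This function is subharmonic in $\C$, harmonic near $S$, and at most $\frac12\log(1+|z|^{2})$. The kernel is
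\begin{equation}\label{ker:beta}
k(x,y)=\log\frac{1}{|x-y|}+V^{\beta}(x)+V^{\beta}(y).
\end{equation}

For the second, let $K\subset\ov{\C}\setminus S$ be compact and non-polar. For $x\in S$, let $g_{K}(\cdot,x)$ be the Green function with pole $x$ of the component of $\ov{\C}\setminus K$ that contains $x$. We extend it by zero, except at irregular boundary points, where it is defined by upper semicontinuity. The kernel is
\begin{equation}\label{ker:K}
k(x,y)=g_{K}(x,y).
\end{equation}

In both cases $k(x,y)+\log|x-y|$ is continuous on $S\times S$, and $\iint k\,d(\lambda-\eta)\,d(\lambda-\eta)>0$ for distinct $\lambda,\eta\in\M$; see \cite{SaT}.

\begin{proposition}\label{prop:equil}
For either kernel, $Q(\lambda,\lambda)$ has a unique minimizer in $\M$. It is characterized by
\begin{equation}\label{eq:variational}
Q(\lambda,\eta)\geq Q(\lambda,\lambda)\qquad\text{for all }\eta\in\M.
\end{equation}
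\end{proposition}
\begin{proof}
Along a minimizing sequence $(\lambda_{j})$, both $I(\lambda_{j},\lambda_{j})$ and $R(\lambda_{j},\lambda_{j})$ are bounded. We may assume that $\lambda_{j}\to\lambda$ weakly and that $\lambda_{j}'\to h$ weakly in $L^{2}(\gamma\,d\sigma)$. The first term of $Q$ is lower semicontinuous, so $\lambda$ has finite energy.

Let $B$ be an open disk containing $S$. By Lemma~\ref{lem:sobolev}, the $\lambda_{j}$ are uniformly bounded functionals on $H_{0}^{1}(B)$. They converge to $\lambda$ on smooth functions, hence on all of $H^{1}_{0}(B)$. Evaluating at $\chi\gamma$ with $\chi\in C_{c}^{\infty}(B)$, we get $\gamma\,d\lambda=\gamma h\,d\sigma$. So $\lambda\in\M$ and $R(\lambda,\lambda)\leq\liminf R(\lambda_{j},\lambda_{j})$, and $\lambda$ is a minimizer. Uniqueness and \eqref{eq:variational} follow by expanding $Q$ at $\lambda+t(\eta-\lambda)$, $0\leq t\leq1$.
\end{proof}

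For the kernel \eqref{ker:beta} we denote the minimizer by $\lambda_{\beta}$, and we set
\[
F_{\beta}:=I(\lambda_{\beta},\lambda_{\beta})+R(\lambda_{\beta},\lambda_{\beta})+\int V^{\beta}d\lambda_{\beta},\qquad u_{\beta}:=F_{\beta}-U^{\lambda_{\beta}}-V^{\beta}.
\]
For the kernel \eqref{ker:K} we denote the minimizer by $\lambda_{K}$ and the minimum by $w_{K}\in(0,\infty)$.

The two problems are connected by balayage. Let $G_{K}:=\int g_{K}(\cdot,x)\,d\lambda_{K}(x)$, and let $\beta_{K}$ be the balayage of $\lambda_{K}$ onto $K$, that is, the average with respect to $\lambda_{K}$ of the harmonic measures of $\ov{\C}\setminus K$. We recall from \cite[Sections II.4 and II.5]{SaT} that $\beta_{K}$ is a probability measure on $K$ that charges no polar set, that $G_{K}=0$ in the interior of $K$ and q.e.\ on $K$, and that
\begin{equation}\label{eq:balayage}
G_{K}=U^{\lambda_{K}}+V^{\beta_{K}}+c\qquad\text{in }\C
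\end{equation}
for some constant $c$.

\begin{proposition}\label{prop:link}
For $\beta=\beta_{K}$ we have $\lambda_{\beta}=\lambda_{K}$ and $u_{\beta}=w_{K}-G_{K}$.
\end{proposition}
\begin{proof}
By \eqref{eq:variational} and \eqref{eq:balayage},
\[
I(\lambda_{K},\eta)+R(\lambda_{K},\eta)+\int V^{\beta}d\eta\geq w_{K}-c,\qquad\eta\in\M,
\]
with equality for $\eta=\lambda_{K}$. This is \eqref{eq:variational} for the kernel \eqref{ker:beta}, and it shows that $F_{\beta}=w_{K}-c$.
\end{proof}

\section{Limit pairs and relations between them}\label{sec:pairs}

Let $p_{n},q_{n}$ be polynomials such that, for some constant $C\geq1$,
\begin{equation}\label{eq:growth}
|p_{n}(z)|+|q_{n}(z)|\leq C^{n}(1+|z|)^{n},\qquad z\in\C.
\end{equation}
Put $E_{n}:=q_{n}f-p_{n}$. We call $(\phi,\psi)$ a \emph{limit pair} of $(p_{n},q_{n})$ if, along some subsequence,
\[
\frac1n\log|q_{n}|\to\phi\quad\text{in }L^{1}_{\rm loc}(\C),\qquad \frac1n\log|E_{n}|\to\psi\quad\text{in }L^{1}_{\rm loc}(\C\setminus S),
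\]
with $\phi$ and $\psi$ subharmonic in these domains. We also allow $\psi\equiv-\infty$, meaning that the second sequence tends to $-\infty$ locally uniformly. The limit pair is \emph{full} if no subsequence is needed.

By \eqref{eq:growth}, the measure $\m[\phi]$ has mass at most one. If
\begin{equation}\label{eq:normal}
\max_{|z|\leq1}|q_{n}(z)|=1,
\end{equation}
then Lemma~\ref{lem:compact} shows that every subsequence has a limit pair, and that $\max_{|z|\leq 1}\phi=0$.

The basic example is $q_{n}=P_{n}/\|P_{n}\|$, $p_{n}=q_{n}f_{n}$. By Lemma~\ref{lem:pade}, this sequence has the full limit pair $(\gamma,-\gamma)$.

\begin{lemma}\label{lem:compare}
Let $(\phi,\psi)$ be a limit pair, and let $(\Phi,\Psi)$ be a full limit pair of another sequence, with $-\infty<\Psi<\Phi$ a.e. For every $t>0$, the function
\[
W_{t}:=\max\{\phi+t\Psi,\ \psi+t\Phi\}
\]
extends to a subharmonic function in $\C$. The extension satisfies $W_{t}(z)\leq(1+t)\log(C(1+|z|))$, and it depends continuously on $t$ in $L^{1}_{\rm loc}(\C)$.
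\end{lemma}
\begin{proof}
Mark the second sequence with tildes and put $m=\lfloor tn\rfloor$. The function $f$ cancels in
\[
N_{n}:=q_{n}\widetilde{E}_{m}-\widetilde{q}_{m}E_{n}=\widetilde{q}_{m}p_{n}-q_{n}\widetilde{p}_{m}.
\]
So $N_{n}$ is a polynomial, and $|N_{n}(z)|\leq(C(1+|z|))^{n+m}$.

The sets $\{\phi-\psi=t(\Phi-\Psi)\}$ are disjoint up to null sets, so they have zero area for all but countably many $t$. For such $t$, the two terms on the left of the last equality have different exponential rates a.e. Hence $\frac1n\log|N_{n}|\to W_{t}$ locally in measure, along the subsequence that defines $(\phi,\psi)$. By Lemma~\ref{lem:compact}, $W_{t}$ agrees a.e., and therefore everywhere in $\C\setminus S$, with a subharmonic function in $\C$ that obeys the stated bound.

Finally, $t\mapsto W_{t}(z)$ is continuous for a.e.\ $z$. Another application of Lemma~\ref{lem:compact} gives the remaining values of $t$ and the continuity in $L^{1}_{\rm loc}(\C)$.
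\end{proof}

If $f$ can be continued analytically across part of $S$, then approximants may converge on one side of $S$ and fail to converge on the other. The next result excludes such behavior when $Z$ is polar.

\begin{proposition}\label{prop:extension}
Assume that $Z$ is polar, and let $(\phi,\psi)$ be any limit pair. Then $\psi\not\equiv-\infty$, and $\phi+\psi$ extends to a subharmonic function in $\C$.
\end{proposition}
\begin{proof}
Lemma~\ref{lem:compare}, applied with $(\Phi,\Psi)=(\gamma,-\gamma)$, provides subharmonic functions $W_{t}$ in $\C$ such that
\begin{equation}\label{eq:Wt}
W_{t}=\max\{\phi-t\gamma,\ \psi+t\gamma\}\qquad\text{in }\C\setminus S.
\end{equation}
Since $\gamma\geq0$, for $0<t<T$ we have
\begin{equation}\label{eq:WtT}
W_{t}+T\gamma=\max\{\phi+(T-t)\gamma,\ W_{T}+t\gamma\},\qquad W_{T}+T\gamma\geq\phi.
\end{equation}
These relations hold off $S$, hence everywhere.

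The set $X:=\{\phi>-\infty,\ \gamma>0\}$ has polar complement, so it carries $\sigma$. On $X$ define
\[
h_{T}:=\frac{\phi+T\gamma-W_{T}}{2\gamma}\leq T.
\]
The first entry of the maximum in \eqref{eq:WtT} exceeds the second by $2\gamma(h_{T}-t)$. Lemma~\ref{lem:local} therefore gives
\[
\m[W_{t}]+T\sigma=\begin{cases}
\m[\phi]+(T-t)\sigma & \text{on }\{h_{T}>t\},\\
\m[W_{T}]+t\sigma & \text{on }\{h_{T}<t\}.
\end{cases}
\]
As $\m[W_{t}]\geq0$, we get $\m[\phi]\geq t\sigma$ on the first set and $\m[W_{T}]\geq(T-t)\sigma$ on the second. Letting $t$ run over the rationals in $(0,T)$, we obtain
\begin{equation}\label{eq:twoineq}
\m[\phi]\geq h_{T}^{+}\,\sigma,\qquad \m[W_{T}]\geq(T-h_{T}^{+})\,\sigma.
\end{equation}
Adding these inequalities shows that $v_{T}:=\phi+W_{T}-T\gamma$ has a non-negative Laplacian. Since $v_{T}+T\gamma$ is subharmonic and $\gamma$ is finite and subharmonic, $v_{T}$ is itself subharmonic in $\C$.

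Off $S$ we have $v_{T}=\max\{2\phi-2T\gamma,\ \phi+\psi\}$. So $v_{T}$ decreases everywhere as $T\to\infty$, and its limit equals $\phi+\psi$ off $S$. It remains to check that the limit is not identically $-\infty$. On $X$ we have $v_{T}=2\phi-2\gamma h_{T}$, so $h_{T}$ increases with $T$. By \eqref{eq:twoineq}, $\int h_{T}^{+}d\sigma\leq1$. Hence $\sup_{T}h_{T}<\infty$ $\sigma$-a.e., and the limit of $v_{T}$ is finite $\sigma$-a.e.
\end{proof}

\section{Multipoint Pad\'e approximants}\label{sec:multi}

For each $n$, let $\zeta_{n,1},\ldots,\zeta_{n,2n}$ be nodes, not necessarily distinct, in a fixed compact subset of $\ov{\C}\setminus S$. Assume that their normalized counting measures converge weakly to $\beta$. Put
\[
\Pi_{n}(z):=\prod_{\zeta_{n,j}\neq\infty}\frac{z-\zeta_{n,j}}{\sqrt{1+|\zeta_{n,j}|^{2}}}.
\]
Then $\frac{1}{2n}\log|\Pi_{n}|\to V^{\beta}$ in $L^{1}_{\rm loc}(\C)$, and uniformly near $S$.

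The \emph{multipoint Pad\'e approximant} is $r_{n}=p_{n}/q_{n}$, where $p_{n}$ and $q_{n}\not\equiv0$ have degree at most $n$, and $E_{n}/\Pi_{n}$ is analytic in $\C\setminus S$ and $O(z^{-n-1})$ at infinity. By Cauchy's formula these conditions are equivalent to
\begin{equation}\label{eq:multi}
\int x^{j}\,\frac{q_{n}(x)}{\Pi_{n}(x)}\,d\tau(x)=0\quad(0\leq j<n),\qquad
\frac{E_{n}(z)}{\Pi_{n}(z)}=\int\frac{q_{n}(x)}{\Pi_{n}(x)}\,\frac{d\tau(x)}{z-x},
\end{equation}
so a solution always exists. We normalize it by \eqref{eq:normal}. On a fixed large circle, \eqref{eq:multi} gives $|E_{n}/\Pi_{n}|\leq C^{n}$. The maximum principle then yields \eqref{eq:growth} and, with a larger constant,
\begin{equation}\label{eq:decay}
|E_{n}(z)/\Pi_{n}(z)|\leq (C/|z|)^{n}\qquad\text{outside that circle}.
\end{equation}

\begin{theorem}\label{theo:multi}
Let $\tau$ satisfy \eqref{hyp:root}, and let the nodes be as above. Assume at least one of the following:
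\begin{itemize}
\item[a)] $Z$ is polar;
\item[b)] for each $n$, the nodes can be grouped into $n$ pairs $\zeta,\ov{\zeta}$.
\end{itemize}
Then $\frac1n\sum_{q_{n}(z)=0}\delta_{z}\to\lambda_{\beta}$ weakly, and
\[
\frac{1}{2n}\log|f-r_{n}|\to-u_{\beta}\qquad\text{in }L^{1}_{\rm loc}(\C\setminus S).
\]
More precisely, $(p_{n},q_{n})$ has the full limit pair $(\phi,\phi-2u_{\beta})$, where $\phi+U^{\lambda_{\beta}}$ is constant. We also have $u_{\beta}>0$ in $\C\setminus S$ and $\gamma\,d\lambda_{\beta}=u_{\beta}\,d\sigma$.
\end{theorem}
\begin{proof}
Let $(\phi,\psi)$ be any limit pair. Write $\nu=\m[\phi]$ and $V=V^{\beta}$.

\emph{Step 1. The function $\phi+\psi-2V$ is a.e.\ equal to a finite constant.}

If $\psi\not\equiv-\infty$, then $\psi-2V$ is the limit of $\frac1n\log|E_{n}/\Pi_{n}|$. So it agrees a.e.\ with a subharmonic function $\theta$ in $\C\setminus S$, and by \eqref{eq:decay}, $\theta(z)\leq\log(C/|z|)$ for large $z$.

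In case a), Proposition~\ref{prop:extension} shows that $\psi\not\equiv-\infty$ and that $\phi+\theta$ extends subharmonically across $S$, since $V$ is harmonic near $S$. The extension is bounded above in $\C$, hence constant.

In case b), $\Pi_{n}>0$ on $S$, so $q_{n}$ is an orthogonal polynomial of degree $n$ for the positive measure $d\tau/\Pi_{n}$. We may take it real. Its zeros lie in the convex hull of $S$, so its leading coefficient is at least $C^{-n}$ in modulus. The extremal property of $P_{n}$ and \eqref{hyp:root} now show that $\frac1n\log\int q_{n}^{2}\,d\tau/\Pi_{n}$ is bounded below, and it is clearly bounded above. By \eqref{eq:multi},
\[
\frac{q_{n}(z)E_{n}(z)}{\Pi_{n}(z)}=\int\frac{q_{n}(x)^{2}}{\Pi_{n}(x)}\,\frac{d\tau(x)}{z-x}.
\]
The claim follows from the two-sided bound for Markov functions used in Lemma~\ref{lem:pade}.

In both cases, $\phi$ and $\theta$ are subharmonic off $S$ and have a constant sum. So $\phi$ is harmonic off $S$, and $\phi(z)\geq\log|z|-O(1)$ at infinity. It follows that $\nu$ is a probability measure on $S$ and that $\phi+U^{\nu}$ is constant. Consequently, for some constant $F$,
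\[
\psi=\phi-2u\quad\text{in }\C\setminus S,\qquad\text{where}\quad u:=F-U^{\nu}-V.
\]

\emph{Step 2. We have $u\geq0$ in $\C$, and $\gamma\,d\nu=u\,d\sigma$.}

Write $u=\phi-v$, where $v$ is $V$ plus a constant. For the subharmonic functions $W_{t}$ of \eqref{eq:Wt}, the identity
\[
W_{t}+\phi+t\gamma=2\max\{\phi,\ v+t\gamma\}
\]
holds off $S$, hence everywhere. Since $v$ is harmonic near $S$, Lemma~\ref{lem:local} shows that $\m[W_{t}]+\nu+t\sigma$ equals $2\nu$ on $S\cap\{u>t\gamma\}$ and $2t\sigma$ on $S\cap\{u<t\gamma\}$. Thus, for every $t>0$,
\begin{equation}\label{eq:sandwich}
\nu\geq t\sigma\quad\text{on }S\cap\{u>t\gamma\},\qquad \nu\leq t\sigma\quad\text{on }S\cap\{u<t\gamma\}.
\end{equation}

Letting $t\to0$ in the second inequality gives $U^{\nu}+V\leq F$ $\nu$-a.e. By lower semicontinuity this holds on $\supp\nu$. By the continuity principle \cite[Theorem 3.1.3]{Ran}, the upper limit of $U^{\nu}+V$ at each point of $\supp\nu$ is then at most $F$. This function is subharmonic off $\supp\nu$ and bounded above near infinity, so the maximum principle gives $u\geq0$ in $\C$. In particular, $U^{\nu}$ is locally bounded and $\nu$ has finite energy. If $u$ vanished at a point of $\C\setminus S$, it would vanish throughout $\C\setminus S$. This would force $\nu=\m[V]$, which is impossible. So $u>0$ off $S$.

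Taking all rational $t$ in \eqref{eq:sandwich}, we find that $d\nu=(u/\gamma)\,d\sigma$ on $\{\gamma>0\}$. Letting $t\to\infty$ in the first inequality, we find that $\sigma(Z\cap\{u>0\})=0$. Together these say that $\gamma\,d\nu=u\,d\sigma$.

\emph{Step 3. Identification of $\nu$ and $F$.}

By Step 2, for every $\eps>0$,
\[
\int\frac{u^{2}}{\gamma+\eps}\,d\sigma=\int\frac{u\gamma}{\gamma+\eps}\,d\nu\leq\int u\,d\nu<\infty.
\]
Letting $\eps\to0$ shows that $\nu\in\M$, with $\nu'=u/\gamma$. The same bound allows us to apply Lemma~\ref{lem:hardy} to $\chi u$, where $\chi\geq0$ is a smooth cutoff that equals $1$ near $S$ and is supported away from $\supp\beta$. For every $\eta\in\M$ we obtain $\int_{Z}u\,d\eta=0$, and hence $\int u\,d\eta=R(\nu,\eta)$. In other words,
\[
I(\nu,\eta)+R(\nu,\eta)+\int V\,d\eta=F\qquad\text{for all }\eta\in\M.
\]
Proposition~\ref{prop:equil} gives $\nu=\lambda_{\beta}$, and then $F=F_{\beta}$ and $u=u_{\beta}$.

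The additive constant in $\phi$ is fixed by $\max_{|z|\leq1}\phi=0$. So all limit pairs coincide, and the whole sequence converges. The statement on zeros follows by taking Riesz measures.
\end{proof}

When all nodes are at infinity, the existence of the limits in Theorem~\ref{theo:multi} is equivalent to \eqref{hyp:root}. So this hypothesis cannot be weakened.

\section{Best rational approximants}\label{sec:best}

\begin{theorem}\label{theo:best}
Let $\tau$ satisfy \eqref{hyp:root}, and let $K\subset\ov{\C}\setminus S$ be compact and non-polar. Assume that $Z$ is polar or that $K$ is symmetric about the real axis. Then
\[
\lim_{n\to\infty}\rho_{n}(f,K)^{1/n}=e^{-2w_{K}}.
\]
If $r_{n}$ are rational functions of degree at most $n$ with $\big(\max_{K}|f-r_{n}|\big)^{1/n}\to e^{-2w_{K}}$, then the counting measures of their poles, divided by $n$, converge weakly to $\lambda_{K}$.
\end{theorem}
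\begin{proof}
Choose nodes in $K$ with limit distribution $\beta_{K}$. If $K$ is symmetric, then so is $\beta_{K}$, and we choose the nodes in conjugate pairs. We call the resulting multipoint Pad\'e approximants \emph{adapted} to $K$. By Theorem~\ref{theo:multi} and Proposition~\ref{prop:link}, they have a full limit pair
\begin{equation}\label{eq:adapted}
\Phi=-U^{\lambda_{K}}+\text{const},\qquad\Psi=\Phi-2(w_{K}-G_{K})<\Phi\quad\text{in }\C\setminus S.
\end{equation}

\emph{Upper bound.} Let $L$ be the closed $\delta$-neighborhood of $K$ in the spherical metric, with $\delta$ so small that $L\cap S=\emptyset$ and $\infty\notin L\setminus K$. The set $L$ is symmetric if $K$ is. As $\delta\to0$, the function $g_{L}$ increases to $g_{K}$, and by the theorems of Harnack and Dini, $g_{K}-g_{L}\to0$ uniformly on $S\times S$. Hence $w_{L}\to w_{K}$, and it is enough to show that $\rho_{n}(f,K)\leq e^{-2nw_{L}+o(n)}$.

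Let $r_{n}$ be adapted to $L$, and let $O$ be the interior of $L$ with $K$ removed. Then $r_{n}$ has $k_{n}=o(n)$ poles in $L$, and $\frac{1}{2n}\log|f-r_{n}|\to-w_{L}$ in $L^{1}_{\rm loc}(O)$. These properties and the quantity $\rho_{n}$ are preserved by M\"obius changes of variable, so we may assume that $L$ is bounded. Let $s_{n}$ be the monic polynomial whose zeros are these $k_{n}$ poles. Since $\frac1n\log|s_{n}|\to0$ in $L^{1}_{\rm loc}(\C)$, Lemma~\ref{lem:compact} gives
\begin{equation}\label{eq:small}
|s_{n}(f-r_{n})|\leq e^{-2nw_{L}+o(n)}\qquad\text{uniformly on compact subsets of }O.
\end{equation}

Fix $\eps>0$ such that the Euclidean $4\eps$-neighborhood of $K$ lies in $L$. Cover $K$ by finitely many open disks of radius $\eps$ centered in $K$. By Cartan's lemma, $|s_{n}|\geq(\eps/6)^{k_{n}}$ outside finitely many further open disks, whose radii add up to at most $\eps$. Form the union of both families of disks, and let $D_{n}$ consist of its components that meet $K$. Then $\partial D_{n}$ has bounded length and lies in a fixed compact subset of $O$. By \eqref{eq:small}, $|f-r_{n}|\leq e^{-2nw_{L}+o(n)}$ on $\partial D_{n}$.

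Let $r_{n}^{*}$ be $r_{n}$ minus its principal parts at the poles in $D_{n}$. It has degree at most $n$, and
\[
f(z)-r_{n}^{*}(z)=\frac{1}{2\pi i}\int_{\partial D_{n}}\frac{f(\zeta)-r_{n}(\zeta)}{\zeta-z}\,d\zeta,\qquad z\in K.
\]
This gives the required estimate.

\emph{Lower bound.} Let $d\geq w_{K}$. Suppose that along a subsequence there are irreducible fractions $r_{n}=p_{n}/q_{n}$ of degree at most $n$ with
\[
\max_{K}|f-r_{n}|\leq e^{-2nd+o(n)}.
\]
Normalize $q_{n}$ by \eqref{eq:normal}. We have $|p_{n}|\leq C|q_{n}|$ on a bounded non-polar part of $K$, so \eqref{eq:growth} follows from the Bernstein--Walsh inequality. Let $(\phi,\psi)$ be a limit pair along a further subsequence. By Lemma~\ref{lem:compact} and \eqref{eq:adapted},
\begin{equation}\label{eq:onK}
\psi\leq\phi-2d,\qquad\Psi=\Phi-2w_{K}\qquad\text{q.e.\ on }K.
\end{equation}

Let $W_{t}$ be the function that Lemma~\ref{lem:compare} associates with $(\phi,\psi)$ and the pair \eqref{eq:adapted}. If $t<d/w_{K}$, then \eqref{eq:onK} gives $\phi+t\Psi>\psi+t\Phi$ q.e.\ on $K$. By \eqref{eq:balayage}, the Riesz measure of $\Psi$ in $\C\setminus S$ is $2\beta_{K}$, and this measure charges no polar set. Lemma~\ref{lem:local} therefore yields
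\begin{equation}\label{eq:count}
\m[W_{t}]\geq2t\beta_{K},\qquad0<t<d/w_{K}.
\end{equation}
The total mass of $\m[W_{t}]$ is at most $1+t$. Thus $2t\leq1+t$ for all $t<d/w_{K}$, which means that $d=w_{K}$. This proves that $\liminf\rho_{n}(f,K)^{1/n}\geq e^{-2w_{K}}$.

\emph{Poles.} Let $(r_{n})$ attain the optimal rate, and let $(\phi,\psi)$ be any of its limit pairs. Then \eqref{eq:onK} and \eqref{eq:count} hold with $d=w_{K}$. Letting $t\uparrow1$ gives $\m[W_{1}]\geq2\beta_{K}$, and equality holds because the mass is at most $2$. By Lemma~\ref{lem:compact}, $W_{1}-2V^{\beta_{K}}$ is constant. So is $\Phi+\Psi-2V^{\beta_{K}}$. Hence, for some constant $c$,
\[
\max\{\phi-\Phi,\ \psi-\Psi\}=c\qquad\text{in }\C\setminus S.
\]
By \eqref{eq:onK}, the first entry attains the maximum q.e.\ on $K$. So the subharmonic function $\phi-\Phi$ attains its supremum in the domain $\C\setminus S$, and it is constant. Therefore $\m[\phi]=\lambda_{K}$. As this is true for every limit pair, the poles have the stated distribution.
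\end{proof}

We close the section with two examples. First take $K=\{\gamma\geq c\}\cup\{\infty\}$, where $c>\max_{S}\gamma$. The Green potential of $\sigma$ is $(c-\gamma)^{+}$, and $R(\sigma,\eta)=\int\gamma\,d\eta$. So $Q(\sigma,\eta)=c$ for all $\eta\in\M$, which gives $\lambda_{K}=\sigma$ and $w_{K}=c$. On these sets the classical Pad\'e approximants already have the best rate.

The second example shows that the two alternative assumptions in Theorem~\ref{theo:best} cannot both be dropped. Let $a_{n}=1$ in \eqref{eq:rec}, so that $f(z)=\frac12(z-\sqrt{z^{2}-4})$ and $Z=S=[-2,2]$. Let $K$ be a closed disk in the upper half-plane. Then $w_{K}=1/\cp(K,S)$. By \cite{GR}, however, the true rate is $e^{-2/\cp(K,\Gamma)}$, where $\Gamma$ is the hyperbolic geodesic of $\ov{\C}\setminus K$ joining $-2$ and $2$. Since $\Gamma\neq S$, we have $\cp(K,\Gamma)<\cp(K,S)$.

\section{Random recurrence coefficients}\label{sec:random}

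We now return to the recurrence \eqref{eq:rec}. Let $M:=\max\supp\mu$. Let $\sigma$ be the limit of the averages $\mathbb{E}\sigma_{n}$, whose moments are computed in \cite{LP}, and let $\gamma$ be given by \eqref{eq:thouless}.

\begin{theorem}\label{theo:random}
Assume \eqref{hyp:mu}. With probability one, $S=[-2\sqrt{M},2\sqrt{M}]$ and the following statements hold.
\begin{itemize}
\item[1)] For every non-polar compact set $K\subset\ov{\C}\setminus S$, formula \eqref{eq:main} is valid, and the poles of any sequence attaining this rate have limit distribution $\lambda_{K}$. The measure $\lambda_{K}$ and the number $w_{K}$ are non-random, and
\[
G_{K}+\gamma\,\frac{d\lambda_{K}}{d\sigma}=w_{K}\quad\sigma\text{-a.e.},\qquad w_{K}>\frac{1}{\cp(K,S)}.
\]
\item[2)] The conclusions of Theorem~\ref{theo:multi} hold for every array of nodes that lies in a compact subset of $\ov{\C}\setminus S$ and has a limit distribution.
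\end{itemize}
\end{theorem}
\begin{proof}
The Jacobi matrix has norm at most $2\sqrt{M}$. Almost surely there are arbitrarily long runs of coefficients arbitrarily close to $M$, so by Weyl's criterion its spectrum is the whole interval.

The $k$th moment of $\sigma_{n}$ is the normalized trace of the $k$th power of the truncated Jacobi matrix. Up to $O(1/n)$, it is an average of shifts of a fixed bounded function of finitely many coefficients. The ergodic theorem gives $\sigma_{n}\to\sigma$ almost surely. Since $\|P_{n}\|^{2}=a_{1}\cdots a_{n}$, the law of large numbers gives the second part of \eqref{hyp:root}, with $\ell=-\frac12\int\log x\,d\mu$.

Next we show that $Z\subset\{0\}$. Fix a real $x\neq0$ and put
\[
A(a):=\frac{1}{\sqrt{a}}\begin{pmatrix}x&-a\\1&0\end{pmatrix},\qquad\text{so that}\qquad
A(a_{n})\cdots A(a_{1})\binom{x}{1}=\frac{1}{\|P_{n}\|}\binom{P_{n+1}(x)}{P_{n}(x)}.
\]
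By \eqref{hyp:mu}, $\log\|A(a_{1})\|$ is integrable. For distinct positive $a,b\in\supp\mu$, the matrix $A(a)^{-1}A(b)$ is diagonal with entries $\sqrt{a/b}$ and $\sqrt{b/a}$. So the matrices $A(a)$ generate an unbounded subgroup of $SL_{2}(\R)$, and a finite invariant set of lines can contain only coordinate axes. But $A(a)$ maps the second axis to the first, and the first to the line through $(x,1)$. Hence there is no such set.

Under these conditions, Furstenberg's theorem \cite[Part A, Chapter II]{BL} says that the image of any fixed non-zero vector almost surely grows at a positive exponential rate. By Lemma~\ref{lem:compact}, the rate for the vector above is at most $\gamma(x)$. Since $\gamma$ is non-random, $\gamma(x)>0$.

Thus $Z$ is polar, and Theorems~\ref{theo:multi} and~\ref{theo:best} apply, for all nodes and all $K$, on the single event where \eqref{hyp:root} holds and $S$ is as stated. A measure of finite energy has no atom at $0$. So every $\lambda\in\M$ is absolutely continuous with respect to $\sigma$ and has $R(\lambda,\lambda)>0$. This gives the form \eqref{eq:main} of $w_{K}$ and the strict inequality. The equation for $\lambda_{K}$ is the relation $\gamma\,d\lambda_{\beta}=u_{\beta}\,d\sigma$ for $\beta=\beta_{K}$.
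\end{proof}

Independence was used only to identify $S$ and $Z$. The same proof of \eqref{hyp:root} works for any bounded stationary ergodic Jacobi matrix, with or without diagonal entries, such that $\mathbb{E}|\log a_{1}|<\infty$. Theorem~\ref{theo:best} therefore applies almost surely to all such matrices when $K$ is symmetric. It applies without symmetry when the Lyapunov exponent is everywhere positive, as for the Anderson model with a bounded non-constant i.i.d.\ potential.

\section{Appendix}

The first lemma gathers standard properties of subharmonic functions; see \cite[Chapter III]{Hor} and \cite{Ran}.

\begin{lemma}\label{lem:compact}
\begin{itemize}
\item[1)] Let $s_{n}$ be subharmonic in a domain and locally uniformly bounded above. Then either $s_{n}\to-\infty$ locally uniformly, or a subsequence converges in $L^{1}_{\rm loc}$ to a subharmonic function.
\item[2)] Let $s_{n}$ and $s$ be subharmonic, with $s_{n}\to s$ in $L^{1}_{\rm loc}$. Then $\m[s_{n}]\to\m[s]$ vaguely, and $\limsup s_{n}\leq s$ everywhere, with equality q.e. For every compact subset $L$ of the domain, $\limsup\max_{L}s_{n}\leq\max_{L}s$.
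\item[3)] If $s$ is subharmonic in $\C$ and $s(z)\leq c\log(1+|z|)+O(1)$, then $\m[s]$ has mass at most $c$. Two such functions with the same Riesz measure differ by a constant.
\end{itemize}
\end{lemma}

The next lemma is the known locality of the Riesz measure in the fine topology; see \cite{BT} and \cite{Fug}. The set $\{a>b\}$ need not be open, and we apply the lemma to unbounded functions, so we include the argument.

\begin{lemma}\label{lem:local}
If $a$ and $b$ are subharmonic in a domain, then $\m[\max\{a,b\}]=\m[a]$ on the set $\{a>b\}$.
\end{lemma}
\begin{proof}
We work in a relatively compact disk, where $a$ is the decreasing limit of smooth subharmonic functions $a_{j}$. The set $\{a_{j}>b\}$ is open and contains $\{a>b\}$. Hence $\m[\max\{a_{j},b\}]=\m[a_{j}]$ on $\{a>b\}$.

For a test function $\chi$ and $N>0$, put
\[
g:=\chi\cdot\big(\max\{a,b,-N\}-\max\{b,-N\}\big).
\]
This function vanishes outside $\{a>b\}$. Differences of bounded subharmonic functions form an algebra, because the square of a non-negative subharmonic function is subharmonic. So $g$ is such a difference, with compact support. It follows that $g=-U^{\kappa}$ for a compactly supported signed measure $\kappa$ such that $U^{|\kappa|}$ is locally bounded. By the Riesz decomposition and Fubini's theorem, every subharmonic $s$ is $|\kappa|$-integrable, and $\int g\,d\m[s]=\int s\,d\kappa$.

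Therefore $\int\max\{a_{j},b\}\,d\kappa=\int a_{j}\,d\kappa$. Letting $j\to\infty$, we get $\int g\,d\m[\max\{a,b\}]=\int g\,d\m[a]$. Since $\chi$ is arbitrary, the two measures agree on $\{a>\max\{b,-N\}\}$. Now let $N\to\infty$.
\end{proof}

Let $B$ be an open disk containing $S$, and let $dA$ denote area. Elements of the Sobolev space $H_{0}^{1}(B)$ are always taken in their quasi-continuous versions. The following facts are classical; see \cite[Chapters 2 and 3]{FOT}.

\begin{lemma}\label{lem:sobolev}
A locally bounded subharmonic function is quasi-continuous and belongs to $H^{1}_{\rm loc}$. If $\eta$ is a probability measure on $S$ of finite energy, then
\[
\int g\,d\eta=\frac{1}{2\pi}\int_{B}\nabla g\cdot\nabla U^{\eta}\,dA,\qquad g\in H_{0}^{1}(B).
\]
The norm of this functional is bounded in terms of $I(\eta,\eta)$ and $B$.
\end{lemma}

Our last lemma deals with the part of a measure that lies on $Z$. It is needed only when $Z$ is not polar.

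\begin{lemma}\label{lem:hardy}
Let $g\in H_{0}^{1}(B)$ be bounded and non-negative, and suppose that
\[
C_{0}:=\sup_{\eps>0}\int\frac{g^{2}}{\gamma+\eps}\,d\sigma<\infty.
\]
Then $\int_{Z}g\,d\eta=0$ for every probability measure $\eta$ on $S$ of finite energy.
\end{lemma}
\begin{proof}
Let $Y_{\eps}$ be the $L^{2}(B)$-norm of $g\nabla\gamma/(\gamma+\eps)$. We apply Lemma~\ref{lem:sobolev} to the measure $\sigma$ and the function $g^{2}/(\gamma+\eps)$. Since $\nabla U^{\sigma}=-\nabla\gamma$, this gives
\[
Y_{\eps}^{2}=2\pi\int\frac{g^{2}}{\gamma+\eps}\,d\sigma+2\int_{B}\frac{g\,\nabla g\cdot\nabla\gamma}{\gamma+\eps}\,dA\leq2\pi C_{0}+2Y_{\eps}\|\nabla g\|_{L^{2}(B)}.
\]
So $Y_{\eps}$ is bounded as $\eps\to0$.

The functions $g_{\eps}:=\eps g/(\gamma+\eps)$ satisfy $|\nabla g_{\eps}|\leq|\nabla g|+g|\nabla\gamma|/(\gamma+\eps)$, so they are bounded in $H_{0}^{1}(B)$. They tend to zero boundedly off $S$, and hence weakly in $H_{0}^{1}(B)$. Since $g_{\eps}\geq0$ and $g_{\eps}=g$ on $Z$,
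\[
\int_{Z}g\,d\eta\leq\int g_{\eps}\,d\eta\to0.\qedhere
\]
\end{proof}

\end{document}
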